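# LOCALIZED MODE-BASED CLASSIFIER: THE ORDER OF THE MINIMAX ERROR EXPONENT FOR HIGH-DIMENSIONAL DATA WITH IRREGULAR DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mode-based classifiers are meant to exploit the shape of a distribution, but how much the shape can contribute has remained open. We study two populations with $p$ independent components that differ by small location shifts, given $n\ge3$ training observations from each. For every bounded positive noise density satisfying a tail condition and a scaling condition, we determine the minimax error exponent up to constant factors. It is an explicit functional of the second differences of the autocorrelation of the density, and neither smoothness nor unimodality is required. We also determine its order for densities with a single cusp, pole or support edge of order $\alpha$, and find phase transitions at $\alpha=-1/2$ and $\alpha=1/4$. For exponential noise and $p\ge n$, the smallest classifiable shift has order $(n^2p)^{-1/3}$, against $(np)^{-1/4}$ for normal noise. One classifier, which counts near ties in a window around an estimated mode or endpoint, attains the optimal order for all these singular densities and for regular ones. It needs no knowledge of the density or the shift size, at the cost of a polylogarithmic factor in the error probability.

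*Key words and phrases:* classification boundary, componentwise classifier, error exponent, modal window, nonregular location model.

## 1. Introduction

This work concerns the classification of a high-dimensional observation from small training samples. Componentwise distance-based classifiers summarize each feature by a center and add up the distances to those centers. Hall et al. (2009) use medians, Hennig and Viroli (2016) use quantiles, and Xiong et al. (2025) use modes. Each rule is shown to be consistent as $p\to\infty$ when a positive proportion of the location differences stays away from zero. These results cannot rank the methods, since all of them succeed in that regime. Xiong et al. (2025, Section 7) therefore ask whether mode-based classifiers can attain the optimal rate, and how the error depends on the distribution of the predictors.

The closest result is due to Hall and Pham (2010). When all components are shifted and $n=O(p)$, they show that the centroid classifier, adjusted for scale, detects shifts of order $(np)^{-1/4}$, and that this is optimal for normal noise. Ingster et al. (2009) obtain boundaries for sparse shifts, again in an essentially Gaussian setting. Work on likelihood-free testing gives worst-case rates over classes of distributions (Gerber and Polyanskiy, 2024; Gerber et al., 2023a). For a given irregular density, what is well understood is estimation of its location. There the benchmark is the Hellinger distance between translates (Ibragimov and Has'minskii, 1981; Compton and Valiant, 2025; Wang and Gao, 2026).

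One might expect the Hellinger distance to govern classification too. Table 1 shows that it does not. Uniform and exponential noise have Hellinger distances of the same order and the same estimation rate $1/n$, yet their classification boundaries differ by a power of $p$.

**Table 1:** Minimax error exponent per component for a shift $\Delta$ below the estimation rate, and the smallest classifiable shift when $p\ge n$, up to constants.

| Noise | Exponent | Boundary |
|---|---|---|
| Normal, Laplace, Student | $n\Delta^4$ | $(np)^{-1/4}$ |
| Gamma, shape $5/4<k<2$ | $n^{4/k-1}\Delta^4$ | $n^{-1/k}(n/p)^{1/4}$ |
| Gamma, shape $1/2<k<5/4$ | $n^{3-1/k}\Delta^{4k-1}$ | $n^{-1/k}(n/p)^{1/(4k-1)}$ |
| Exponential | $n^2\Delta^3$ | $(n^2p)^{-1/3}$ |
| Gamma, shape $k<1/2$ | $n\Delta^{2k}$ | $(np)^{-1/(2k)}$ |
| Uniform | $n\Delta^2$ | $(np)^{-1/2}$ |

For independent components, small location shifts and equal sample sizes, our contributions are as follows.

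1. We give one formula for the order of the minimax exponent, valid for every bounded positive density under a tail condition and a scaling condition (Theorem 1). The density may be multimodal or have infinitely many singularities.

2. We obtain the phase diagram for a single cusp, pole or edge, including the logarithmic factors at both transitions (Theorem 2).

3. We construct one classifier that attains these singular exponents, and the regular one, without tuning. Its error bound carries an extra polylogarithmic factor (Theorem 3).

4. For fixed $n$ and a bounded density with four moments, we show that the centroid, median, fixed-level quantile and fixed-bandwidth mode classifiers cannot pass the boundary $p^{-1/4}$ (Proposition 1).

Section 2 defines the classifiers, and Section 3 discusses their implementation. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the Supplementary Materials that follow.

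## 2. Localized Mode-based Classifiers

### 2.1 Componentwise location model

For $i\le n$ and $j\le p$, let $X_{ij}$ have density $f(\cdot-\mu_j)$ and $Y_{ij}$ have density $f(\cdot-\nu_j)$. The new observation $Z$ is distributed as a row of $X$ (class 1) or of $Y$ (class 2). All variables are independent, and the locations are unknown. The risk of a possibly randomized classifier $\mathcal M$ is
$$\mathcal R(\mathcal M)=P_1(\mathcal M=2)+P_2(\mathcal M=1).$$
Let $\mathcal R^*(\Delta_1,\dots,\Delta_p)$ be the minimax risk over all locations with $|\mu_j-\nu_j|=\Delta_j$, when $f$ and the $\Delta_j$ are known. The signs of the shifts are unknown.

### 2.2 Scores in a modal window

Fix $m\ge1$ with $2m+1\le n$. From the first $m$ rows of component $j$ we build a symmetric kernel $K_j$. The next $m$ rows give the *score*
$$T_j(z)=\sum_{i=m+1}^{2m}\{K_j(z,X_{ij})-K_j(z,Y_{ij})\}.\tag{2.1}$$

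The *localized kernels* are defined as follows. Let $\hat\mu_j$ be either the minimum or the histogram mode of $X_{1j},\dots,X_{mj}$. The histogram mode is the midpoint of the leftmost most populated cell of the grid $s\mathbb Z$, a version of the estimator of Chernoff (1964). Divide the window $[\hat\mu_j-b,\hat\mu_j+b)$ into cells of width $\sigma$. Let $B_\sigma(x,z)=1$ if $x$ and $z$ lie in the same cell of the window, and $B_\sigma(x,z)=0$ otherwise. Put
$$K_j=\tau\sum_{\sigma_1\le\sigma\le\sigma_2}(\sigma_1/\sigma)^{1/2}B_\sigma .\tag{2.2}$$
Here $m,s,b,\sigma_1,\sigma_2,\tau$ and the summation variable $\sigma$ are integer powers of two, and $\sigma_1\le\sigma_2\le b$.

Coincidence counts and kernel scores have been used for classification by Huang and Meyn (2012) and Gerber et al. (2023b). What matters here is that they are confined to the window.

### 2.3 The aggregated classifier

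For a sequence of scores $T=(T_1,\dots,T_p)$, use the last training row to define
$$\Pi_1(T)=\prod_{j=1}^p\frac{2}{1+\exp\{T_j(Y_{nj})-T_j(Z_j)\}},\qquad
\Pi_2(T)=\prod_{j=1}^p\frac{2}{1+\exp\{T_j(Z_j)-T_j(X_{nj})\}}.$$
Given countably many sequences $T^{(k)}$ with weights $\pi_k>0$ and $\sum_k\pi_k\le1$, assign $Z$ to class 1 if
$$\sum_k\pi_k\Pi_1(T^{(k)})>\sum_k\pi_k\Pi_2(T^{(k)}),\tag{2.3}$$
and to class 2 otherwise. This is an application of the averaging of e-values (Vovk and Wang, 2021).

The *localized mode-based classifier* $\widehat{\mathcal M}$ is (2.3) over all kernels (2.2) and both choices of $\hat\mu_j$. The weight of the parameters $2^{k_1},\dots,2^{k_6}$ is proportional to $\prod_{l=1}^6(1+|k_l|)^{-2}$.

## 3. Some Implementation Issues

1. (Two bandwidths) The window width $b$ should match the estimation error of the center. For a sharp peak, the cell width $\sigma$ should match the shift, which can be far smaller. With exponential noise, $b\asymp1/n$ and $\sigma\asymp\Delta$. Each training observation then contributes a mean of order $\Delta^2$ and a variance of order $\Delta/n$. This explains the exponent $n\Delta^4/(\Delta/n)=n^2\Delta^3$.

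2. (Truncation) The proofs use only indices $|k_l|\le C\log(1/\Delta)$. The sums in (2.3) may be truncated accordingly if a lower bound on the shift is available.

3. (Unequal densities) The proofs work component by component. The density may depend on $j$ if the constants in the assumptions are uniform and, in Theorems 2 and 3, the type and order of the singularity are common.

## 4. Theoretical Properties

Throughout, $c$, $C$ and $\Delta_0$ are positive constants that depend only on $f$, and on $\eta$ where it appears. They may change from line to line.

### 4.1 Bounded densities

Let
$$\phi(t)=\int f(x)f(x-t)\,dx,\qquad \omega(t)=\phi(0)-\phi(t)=\tfrac12\|f-f(\cdot-t)\|_2^2 .$$
Thus $\phi$ is the density of the difference of two errors. We make the following assumptions.

(A1) $f$ is bounded on $\mathbb R$, and bounded away from zero on compact sets.

(A2) There are $a_0\ge2$, $c_0>0$ and a function $\beta\ge0$ with $\int f e^{c_0\beta}<\infty$ such that $f(x+u)\le f(x+v)e^{\beta(x)|u-v|}$ whenever $|x|\ge a_0$ and $|u|,|v|\le1$.

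(A3) For some $\gamma>0$, $\omega(st)\le Cs^\gamma\omega(t)$ for all $s,t\in(0,1]$.

Assumption (A2) concerns only the tails, and allows normal, exponential and polynomial decay. Assumption (A3) prevents $\omega$ from being nearly constant over a long range of scales. It holds whenever $\omega$ is regularly varying at zero with positive index.

Define $w_n=\sup\{t\le1:\omega(t)\le1/n\}$ and
$$J_n(\Delta)=\begin{cases}\displaystyle\frac n{w_n}\int_0^{w_n}\{\phi(t+\Delta)-2\phi(t)+\phi(t-\Delta)\}^2dt,&\Delta\le w_n,\\[2mm]\omega(\Delta),&\Delta>w_n.\end{cases}$$

**Theorem 1.** *(Minimax exponent for bounded densities) Under (A1)–(A3), for all $n\ge3$, $p\ge1$ and $\Delta_1,\dots,\Delta_p\in[0,\Delta_0]$,*
$$\frac12\exp\Big\{-C\sum_jJ_n(\Delta_j)\Big\}\le\mathcal R^*(\Delta_1,\dots,\Delta_p)\le2\exp\Big\{-c\sum_jJ_n(\Delta_j)\Big\}.$$

Consistent classification is therefore possible if and only if $\sum_jJ_n(\Delta_j)\to\infty$. The first differences of $\phi$ at zero set the width of the window. The second differences of $\phi$ within the window measure the information. The upper bound uses (2.3) with a single score that depends on $f$ and the $\Delta_j$.

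**Corollary 1.** *Assume (A1) and (A2), and let $0<\Delta\le\Delta_0$.*

*(i) If $f$ is regular, meaning absolutely continuous with $f'\in L^2$, then (A3) holds and $J_n(\Delta)\asymp\min(n\Delta^4,\Delta^2)$.*

*(ii) If $f$ has bounded variation and at least one jump, then (A3) holds and $J_n(\Delta)\asymp\min(n^2\Delta^3,\Delta)$.*

*(iii) Assume (A3) and fix $n$. If $\phi''$ is square integrable near zero, then $J_n(\Delta)\asymp\Delta^4$ as $\Delta\to0$. Otherwise $J_n(\Delta)/\Delta^4\to\infty$.*

Part (iii) identifies exactly which densities in this class allow the boundary $p^{-1/4}$ to be beaten.

### 4.2 Densities with a cusp, pole or edge

(A4) $f$ is bounded outside each neighborhood of zero, and one of the following holds for some $x_0\in(0,1]$.

- *Edge*, $-1<\alpha<1$. The density vanishes on $(-\infty,0]$ and is positive and $C^1$ on $(0,\infty)$. On $(0,x_0]$, $f(x)\asymp x^\alpha$ and $|f'(x)|\le Cx^{\alpha-1}$.
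- *Pole*, $-1<\alpha<0$, or *cusp*, $0<\alpha<1/2$. The density is unimodal with mode zero, and is positive and $C^1$ away from zero. For $0<|x|\le x_0$, $|f'(x)|\asymp|x|^{\alpha-1}$. At a cusp, $f$ is continuous.

Put $\kappa=2\alpha+1$ for a cusp and $\kappa=\alpha+1$ otherwise. Then $n^{-1/\kappa}$ is the classical estimation rate. Define $\Psi(d)=d^\kappa$ for $d>1$, and for $d\le1$,
$$\Psi(d)=\begin{cases}d^{2\alpha+2},&\alpha<-1/2,\\ d/\log(e/d),&\alpha=-1/2,\\ d^{4\alpha+3},&-1/2<\alpha<1/4,\\ d^4\log(e/d),&\alpha=1/4,\\ d^4,&\alpha>1/4.\end{cases}$$
Let $J_n^\alpha(\Delta)=n^{-1}\Psi(n^{1/\kappa}\Delta)$.

**Theorem 2.** *(Phase diagram) Under (A2) and (A4), for all $n\ge3$, $p\ge1$ and $0<\Delta\le\Delta_0$,*
$$\tfrac12\exp\{-CpJ^\alpha_n(\Delta)\}\le\mathcal R^*(\Delta,\dots,\Delta)\le2\exp\{-cpJ^\alpha_n(\Delta)\}.$$

Neither transition is visible in the estimation rate. For $\alpha>1/4$, location can be estimated faster than $n^{-1/2}$, but the boundary still decreases as $p^{-1/4}$. For $\alpha<-1/2$, the exponent has the order it would have if the unordered pair $\{\mu_j,\nu_j\}$ were known; compare (S.3).

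For $0<\eta\le1$, let $\Theta_\eta(\Delta)$ be the set of locations such that $\max_j|\mu_j-\nu_j|\le\Delta$ and at least $\eta p$ components have $|\mu_j-\nu_j|\ge\eta\Delta$. This is a small-shift version of condition (A9) of Xiong et al. (2025). The set contains the configurations of Theorem 2, so the lower bound applies to it.

**Theorem 3.** *(Adaptation) Let $J=J_n^\alpha(\Delta)$ if (A2) and (A4) hold. Let $J=\min(n\Delta^4,\Delta^2)$ if (A1) and (A2) hold and $f$ is regular. In either case, for all $n\ge3$, $p\ge1$ and $0<\Delta\le\Delta_0$,*
$$\sup_{\Theta_\eta(\Delta)}\mathcal R(\widehat{\mathcal M})\le C\{\log(1/\Delta)\}^6\exp(-cpJ).$$

The classifier $\widehat{\mathcal M}$ depends on none of $f$, $\alpha$, $\Delta$ and $\eta$.

### 4.3 Comparison with distance-based classifiers

Consider the rule that assigns $Z$ to class 1 if
$$\sum_j\{\ell(Z_j-\tilde\nu_j)-\ell(Z_j-\tilde\mu_j)\}>0.$$
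Here $\tilde\mu_j$ and $\tilde\nu_j$ are the values, on the two samples, of one translation-equivariant statistic lying between the sample extremes.

**Proposition 1.** *Fix $n$, and let $f$ be bounded with finite fourth moment. Let $\ell$ be the squared loss, the check loss at a fixed level in $(0,1)$, or $1-\exp\{-u^2/(2\sigma^2)\}$ with fixed $\sigma$. If $p\to\infty$ and $p\Delta^4\to0$, the maximal risk of this rule over $|\mu_j-\nu_j|=\Delta$ is at least $1-o(1)$.*

Risk one corresponds to random guessing. With exponential noise, fixed $n$ and $\Delta=p^{-3/10}$, these rules thus do no better than guessing in the worst case. The risk of $\widehat{\mathcal M}$ is at most $C\exp(-cp^{1/10})$.

## 5. Examples

**Example 1.** (Gamma and Weibull noise) A shape parameter $k\in(0,2)$ gives an edge with $\alpha=k-1$. The transitions occur at $k=1/2$ and $k=5/4$. The $\chi^2_1$ law lies exactly at the first one, with exponent $n\Delta/\log\{e/(n^2\Delta)\}$ for $\Delta\le n^{-2}$.

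**Example 2.** (Sharp peaks) The density proportional to $\exp(-|x|^\alpha)$, with $0<\alpha<1/2$, has a cusp. For $\alpha<1/4$ and $p\ge n$, the boundary is $n^{-1/(2\alpha+1)}(n/p)^{1/(4\alpha+3)}$.

**Example 3.** (Uniform noise) The uniform law on $[0,1]$ has two edges and is not covered by (A4). Inequality (S.3) bounds its exponent by $C\min(\Delta,n\Delta^2)$. Conversely, choose class 2 if the range of $Z_j,X_{1j},\dots,X_{nj}$ exceeds one for some $j$. This never errs under class 1. Under class 2, each component triggers the rule with probability at least $(\Delta/2)\{1-(1-\Delta/2)^n\}$. The exponent therefore has order $\min(\Delta,n\Delta^2)$.

## 6. Concluding Remarks and Discussion

1. In the location models considered, a mode-based classifier can attain the optimal rate. The mode serves to locate a window, and the classification is done by finer comparisons inside it. At an edge the sample minimum plays this role, although for $\alpha>0$ the edge is not a mode.

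2. The exponents are determined up to constants depending on $f$. Exact constants, dependent components and very sparse shifts are not treated.

3. Adaptation is proved for the densities in Theorem 3, and not for the whole class in Theorem 1. We do not know whether its polylogarithmic factor is necessary.

## Supplementary Materials

### S1. Notation

Write $f_t=f(\cdot-t)$, $D=f-f_\Delta$ and $D_\theta=D(\cdot-\theta)$. For densities $g,g'$, put
$$\mathsf H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2,\qquad\Lambda(g,g')=\int\frac{(g-g')^2}{g+g'},$$
so that $\mathsf H^2\le\Lambda\le2\mathsf H^2$. Let $\chi(t)=\int\{f(x)-f(x+t)\}^2/f(x+t)\,dx$, with $0/0=0$. Then $\Lambda(f,f_t)\le\chi(t)$.

Under (A2), fix $t_1\in(0,1/2]$ with $3t_1<c_0$. For $|x|\ge a_0$ and $|u|,|v|,|s|\le t_1$, we have $|f(x+u)-f(x+v)|\le|u-v|(\beta fe^{t_1\beta})(x)$ and $f(x+s)\ge(fe^{-t_1\beta})(x)$. Hence
$$\int_{|x|\ge a_0}\frac{\{f(x+u)-f(x+v)\}^2}{f(x+s)}dx\le C(u-v)^2.\tag{S.1}$$

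### S2. Lower bounds for an arbitrary density

We use the mixture method (Ingster and Suslina, 2003). In one component, draw $\theta$ from a prior, and let $(\mu,\nu)$ be $(\theta,\theta+\Delta)$ or $(\theta+\Delta,\theta)$ with equal probability. Let $P^1,P^2$ be the resulting densities of the $2n+1$ observations under the two classes. Let $I_n(\Delta)$ be the infimum of $\Lambda(P^1,P^2)$ over priors.

By convexity, $\Lambda(P^1,P^2)\le h:=\Lambda(f,f_\Delta)$, and we take $\Delta_0$ so small that $h\le1$. Use independent priors in the components. Le Cam's inequality $\int\min(g,g')\ge\frac12(\int\sqrt{gg'})^2$, together with $1-x/2\ge e^{-x}$ on $[0,1]$, gives
$$\mathcal R^*\ge\tfrac12\exp\Big\{-2\sum_jI_n(\Delta_j)\Big\}.$$
It remains to bound $I_n$ from above.

Put $A_\theta=f_\theta^{\otimes n}\otimes f_{\theta+\Delta}^{\otimes n}$ and $A'_\theta=f_{\theta+\Delta}^{\otimes n}\otimes f_\theta^{\otimes n}$. The conditional densities given $\theta$ satisfy
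$$p^1_\theta-p^2_\theta=\tfrac12(A_\theta-A'_\theta)\otimes D_\theta,\qquad p^1_\theta+p^2_\theta=\tfrac12(A_\theta+A'_\theta)\otimes(f_\theta+f_{\theta+\Delta}).\tag{S.2}$$
A point prior and subadditivity of $\mathsf H^2$ yield
$$I_n(\Delta)\le\tfrac12\Lambda(A_0,A_0')\,h\le h\min(1,2nh).\tag{S.3}$$
The next lemma captures the further loss caused by not knowing $\theta$.

**Lemma 1.** *Let $0<\Delta\le w$, and suppose $\chi(t)\le C_0/n$ on $[w,5w]$. Put $\langle g,g'\rangle_s=\int gg'/f(\cdot+s)$ and*
$$\mathcal E^*=\sup_{w\le s\le3w}E\langle D_\theta,D_{\theta'}\rangle_s^2,$$
*where $\theta,\theta'$ are independent and uniform on $[0,w]$. Then $I_n(\Delta)\le C_1n\mathcal E^*$, with $C_1$ depending only on $C_0$.*

*Proof.* Spread prior mass $2^{-k-1}$ uniformly on $[-kw,(1-k)w]$, for $k\ge0$. Let $\bar d_k$ and $\bar p_k$ be the averages of $p^1_\theta-p^2_\theta$ and $p^1_\theta+p^2_\theta$ over this interval. Then $P^1+P^2\ge\frac18\sum_k2^{-k-1}\bar p_{k+3}$. The Cauchy–Schwarz inequality and translation invariance give
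$$\Lambda(P^1,P^2)\le8\sum_k2^{-k-1}\int\frac{\bar d_k^2}{\bar p_{k+3}}=8\int\frac{\bar d_0^2}{\bar p_3}.$$
Now $\bar p_3/2$ is a mixture of products $q=\bigotimes_{i\le2n+1}q_i$, where $q_i=f(\cdot+s_i)$ and $s_i\in[w,3w]$. By convexity of $1/x$, it suffices to bound $\int\bar d_0^2/q$ for each such $q$.

Work in $L^2(1/q)$. For $\theta\in[0,w]$, the functions $f_\theta-q_i$ and $f_{\theta+\Delta}-q_i$ are orthogonal to $q_i$ in $L^2(1/q_i)$. Their squared norms are $\chi(\theta+s_i)$ and $\chi(\theta+\Delta+s_i)$, each at most $C_0/n$.

Write the $i$th factor of $A_\theta$ and of $A'_\theta$ as $q_i$ plus such a remainder, and expand. This expresses $A_\theta-A'_\theta$ as a sum over the nonempty sets of indices at which the remainder is chosen. Terms belonging to different sets are orthogonal, even for different values of $\theta$.

For a set of size $k$, the difference of the two products telescopes into $k$ tensors. Each has one factor $\pm D_\theta$, $k-1$ remainder factors, and factors $q_i$ elsewhere. Multiply such a tensor by the last factor $D_\theta$ in (S.2) and average over $\theta$. The squared norm of the result is at most
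$$(C_0/n)^{k-1}E\big|\langle D_\theta,D_{\theta'}\rangle_{s_i}\langle D_\theta,D_{\theta'}\rangle_{s_{2n+1}}\big|\le(C_0/n)^{k-1}\mathcal E^*.$$
Consequently
$$\int\frac{\bar d_0^2}{q}\le\mathcal E^*\sum_{k\ge1}\binom{2n}{k}k^2\Big(\frac{C_0}n\Big)^{k-1}\le2n\mathcal E^*\sum_{k\ge1}\frac{k^2(2C_0)^{k-1}}{k!}.\qquad\square$$

### S3. Two lemmas for the upper bounds

For a sequence of scores $T$, let $M_j=E\exp\{T_j(Y_{nj})-T_j(X_{nj})\}$.

**Lemma 2.** *For every $k$, the rule (2.3) has risk at most $2\pi_k^{-1/2}\exp\{-\frac14\sum_j(1-M_j)\}$, where the $M_j$ belong to $T^{(k)}$.*

*Proof.* Denote the two sides of (2.3) by $\bar\Pi_1$ and $\bar\Pi_2$. Under class 1, $Z_j$ and $X_{nj}$ are exchangeable given the score. Since $2/(1+e^u)+2/(1+e^{-u})=2$, every $\Pi_2(T)$ has mean one. Also $E\{1/\Pi_1(T^{(k)})\}=\prod_j(1+M_j)/2$. Thus
$$P_1(\bar\Pi_2\ge\bar\Pi_1)\le E(\bar\Pi_2/\bar\Pi_1)^{1/2}\le\Big\{\pi_k^{-1}\prod_j\frac{1+M_j}2\Big\}^{1/2}.$$
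Now use $(1+M)/2\le e^{-(1-M)/2}$. Class 2 is symmetric. $\square$

In one component, let $F_1,F_2$ be the two laws, and put $F_\pm=F_1\pm F_2$. For a kernel $K$, define
$$S=\iint K\,dF_-dF_-,\qquad W=\iint K^2dF_+dF_+,\qquad v(x)=m\int K(x,\cdot)^2dF_+,\qquad V=\sup_x v(x).$$

**Lemma 3.** *Let $K$ be built from the first $m$ rows, with $|K|\le C_0$ and $m\Lambda(F_1,F_2)\le C_0$. There are $\lambda_0,C_1$, depending only on $C_0$, such that for $0<\lambda\le\lambda_0$ the score (2.1) with kernel $\lambda K$ satisfies*
$$1-M\ge\lambda m\,ES-C_1\lambda^2m\,E(We^V).$$

*Proof.* Condition on $K$, and put $a(x)=m\int K(x,\cdot)\,dF_-$. By Cauchy–Schwarz, $a(x)^2\le C_0v(x)$. Take $\lambda\le1/(2C_0)$ and use $e^t\le1+t+t^2$ for $|t|\le1$. Integrating out the rows $m+1,\dots,2m$ gives
$$Ee^{T(y)-T(x)}\le e^u,\qquad u=\lambda\{a(y)-a(x)\}+2\lambda^2\{v(x)+v(y)\}.$$
For small $\lambda_0$, we have $|u|\le1+V/2$ and $u^2\le C\lambda^2(1+V)\{v(x)+v(y)\}$. Therefore
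$$e^u\le1+u+u^2e^{|u|}\le1+\lambda\{a(y)-a(x)\}+C_1\lambda^2e^V\{v(x)+v(y)\}.$$
Integrate over $x\sim F_1$ and $y\sim F_2$. The two braces have means $-mS$ and $mW$. $\square$

### S4. Proofs of Theorem 1 and Corollary 1

**Step 1: preliminary estimates.** By Plancherel's identity, $\omega(t)\ge ct^2$ on $[0,1]$. Hence (A1) and (S.1) give $\chi(t)\le C\omega(t)$ for $0\le t\le t_1$. The function $\sqrt\omega$ is subadditive. We have $\omega(w_n)\le1/n$, with equality if $w_n<1$. By (A3), $w_n\le w_m\le Cw_n$ whenever $m\le n\le4m$.

Let $Q(t)=\int DD_t=2\phi(t)-\phi(t+\Delta)-\phi(t-\Delta)$, and
$$\mathcal E(w)=\Big\|\frac1w\int_0^wD_\theta\otimes D_\theta\,d\theta\Big\|_{L^2(\mathbb R^2)}^2=\frac1{w^2}\int_0^w\!\!\int_0^wQ(\theta-\theta')^2d\theta\,d\theta'.$$
The first expression and the triangle inequality give $\mathcal E(kw)\le\mathcal E(w)$ for integers $k\ge1$. The second shows that $w^2\mathcal E(w)$ is nondecreasing. Thus, for $w\le w'$,
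$$\tfrac14\mathcal E(w')\le\mathcal E(w)\le(w'/w)^2\mathcal E(w'),\qquad\tfrac12\mathcal E(w)\le\frac1w\int_0^wQ^2\le2\mathcal E(2w)\le2\mathcal E(w).\tag{S.4}$$
In particular, $J_n(\Delta)\asymp n\mathcal E(w_n)$ for $\Delta\le w_n$.

Choose a smooth compactly supported $g$ with $\|g\|_2=1$ and $\int fg'\ne0$. Then $|\int D_\theta g|\ge c\Delta$ for small $\theta$ and $\Delta$. Testing against $g\otimes g$ gives $\mathcal E(1)\ge c\Delta^4$. By (S.4),
$$\mathcal E(w)\ge c\Delta^4\qquad(w\le1).\tag{S.5}$$
Finally, $Q(0)=2\omega(\Delta)$ and $Q(0)-Q(t)=\frac12\|D-D_t\|_2^2\le4\omega(t)$. By (A3),
$$Q(t)\ge\omega(\Delta)\qquad(|t|\le c\Delta).\tag{S.6}$$

**Step 2: lower bound.** Take $\Delta_0\le t_1/5$. If $\Delta>w_n$, then (S.3) gives $I_n\le C\omega(\Delta)=CJ_n$.

Otherwise put $w=\min(w_n,\Delta_0)\asymp w_n$. For $t\le5w$ we have $\chi(t)\le C\omega(t/5)\le C/n$, so Lemma 1 applies. Split the integral defining $\langle D_\theta,D_{\theta'}\rangle_s$ at $|x|=a_0$. The outer part is $O(\Delta^2)$ by (S.1). The mean square of the inner part equals
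$$\iint_{[-a_0,a_0]^2}\frac{\{ED_\theta(x)D_\theta(z)\}^2}{f(x+s)f(z+s)}\,dx\,dz\le C\mathcal E(w).$$
By (S.4) and (S.5), $I_n\le Cn\mathcal E(w)\le CJ_n$.

**Step 3: choice of $m$.** For the upper bound, a component with $\Delta=0$ receives the zero score. Otherwise take $\Delta_0\le w_1$, and let $m$ be the largest integer with $2m+1\le n$ and $\Delta\le w_m$. We claim that $J_m(\Delta)\ge cJ_n(\Delta)$.

If $\Delta\le w_n$, then $n\le4m$, and the claim follows from (S.4). Otherwise $\Delta>w_k$ for some $k$ with $m\le k\le4m$. Then $\Delta\ge cw_m$ and $\omega(\Delta)\ge1/(4m)$. By (S.6), $J_m\ge cm\,\omega(\Delta)^2\ge c\,\omega(\Delta)=cJ_n$.

Write $w=w_m$. By (A3), $m\omega(\Delta)\le C$.

**Step 4: localization.** The argument follows the likelihood-ratio method of Ibragimov and Has'minskii (1981). Draw $\hat\mu$ from the density proportional to $\prod_{i\le m}f(X_i-t)^{1/2}$ on $|t-Y_1|\le1/2$. With probability at least $c$, independently of the $X_i$, this interval contains $[\mu,\mu+1/4]$ and lies in $[\mu-1,\mu+1]$.

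Put $\zeta(t)=\prod_{i\le m}\{f(X_i-\mu-t)/f(X_i-\mu)\}^{1/2}$. Since $f$ is bounded, $\mathsf H^2(f,f_t)\ge c\,\omega(t)$, so $E\zeta(t)\le e^{-cm\omega(t)}$. If $w<1$, (A3) gives $m\omega(t)\ge c(|t|/w)^\gamma$ for $w\le|t|\le1$. In all cases $E\int_{-1}^1\zeta\le Cw$.

On the other hand, $E\{\zeta(t)-1\}^2\le m\chi(t)\le1/64$ for $0\le t\le aw$, where $a\le1/4$ is a small constant. By Markov's inequality, with probability at least $1/2$ both $\int_0^{aw}\zeta\ge aw/2$ and $\int_{-1}^1\zeta\le4Cw$ hold. It follows that $P(|\hat\mu-\mu|\le w)\ge c$.

**Step 5: the kernel.** Let
$$K(x,z)=\frac1{4w}\int_{\hat\mu-2w}^{\hat\mu+2w}D_\theta(x)D_\theta(z)\,d\theta .$$
With $\theta_0=\min(\mu,\nu)$, the density of $F_-$ is $\pm D_{\theta_0}$. Hence $S$ is the average of $Q(\theta-\theta_0)^2$ over the window. It is always nonnegative, and it is at least $\mathcal E(w)/8$ when $|\hat\mu-\mu|\le w$.

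Since $f$ is bounded,
$$|K|\le C,\qquad W\le C\mathcal E(4w)\le C\mathcal E(w),\qquad V\le Cm\|D\|_2^2\le C.$$
Also $m\Lambda(F_1,F_2)\le Cm\omega(\Delta)\le C$. Lemma 3 with a small constant $\lambda$ gives $1-M\ge cm\mathcal E(w)\ge cJ_n(\Delta)$. Lemma 2, with a single sequence of scores, completes the proof of Theorem 1.

**Step 6: Corollary 1.** In (i), $\omega(t)\asymp t^2$ on $[0,1]$, so (A3) holds and $w_n\asymp n^{-1/2}$. Combine $|Q|\le2\omega(\Delta)$ with (S.5).

In (ii), bounded variation and the jump give $\omega(t)\asymp t$, so (A3) holds and $w_n\asymp1/n$. Young's inequality gives $\int Q^2\le\|D\|_1^2\|D\|_2^2\le C\Delta^3$, and (S.6) gives the reverse bound on $[0,\Delta]$.

In (iii), (S.4) shows that $J_n(\Delta)\asymp\int_{-a}^aQ^2$ as $\Delta\to0$, for each fixed $a>0$. If $\phi''\in L^2(-2a,2a)$, this is $O(\Delta^4)$, and (S.5) gives the reverse bound. Conversely, $Q/\Delta^2\to-\phi''$ as distributions. If $Q/\Delta^2$ is bounded in $L^2(-a,a)$ along a sequence $\Delta\to0$, weak compactness gives $\phi''\in L^2(-a,a)$. $\square$

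### S5. Proof of the lower bound in Theorem 2

On $0<|x|\le a_0+2$, (A4) gives $|f'(x)|\le C|x|^{\alpha-1}$. On the part of this set where $f>0$, we have $f\asymp1$ for a cusp and $f\asymp|x|^\alpha$ otherwise. Therefore
$$|D(x)|\le\begin{cases}C(|x|^\alpha+|x-\Delta|^\alpha),&|x|\le2\Delta,\\ C\Delta|x|^{\alpha-1},&2\Delta<|x|\le a_0+1.\end{cases}\tag{S.7}$$

We first show that, for $0<t\le t_1$,
$$\Lambda(f,f_t)\le Ct^\kappa,\qquad\text{and}\qquad\chi(t)\le Ct^\kappa\ \text{ if }\alpha>-1/2.\tag{S.8}$$
On $2t<|x|\le a_0$, the integrand of $\chi$ is at most $Ct^2|x|^{\kappa-3}$, and $\kappa<2$. The tails are covered by (S.1). It remains to treat $|x|\le2t$.

For a cusp, the integrand there is $O(t^{2\alpha})$. For an edge or pole, both densities give this region mass $O(t^\kappa)$, which handles $\Lambda$. For $\chi$, use in addition that $f(x+t)\ge ct^\alpha$ wherever $f(x)>0$, and that $\int_{|x|\le2t}f^2\le Ct^{2\alpha+1}$ when $\alpha>-1/2$. This proves (S.8).

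Put $d=n^{1/\kappa}\Delta$. By (S.3) and (S.8), $I_n\le CJ_n^\alpha$ if $\alpha<-1/2$, or if $d$ is bounded below by any fixed constant. Two cases remain.

**Case $\alpha>-1/2$.** Let $w=t_1n^{-1/\kappa}/5$ and assume $\Delta\le w$. Lemma 1 applies by (S.8). Put $\rho=w^{2\alpha+1-\kappa}$, which equals $1$ for a cusp and $w^\alpha$ otherwise.

If $|x|\le6w$ and $D_\theta(x)\ne0$, then $f(x+s)\ge c\rho$. By (S.7) and (S.1), the region $|x|>6w$ contributes at most $C\Delta^2w^{\kappa-2}$ to $|\langle D_\theta,D_{\theta'}\rangle_s|$. Let $r$ be the autocorrelation of $D^0=|D|1_{[-7w,7w]}$. Then
$$|\langle D_\theta,D_{\theta'}\rangle_s|\le C\rho^{-1}r(\theta-\theta')+C\Delta^2w^{\kappa-2}.$$
Since $w^\kappa\asymp1/n$, it follows that
$$n\mathcal E^*\le\frac Cn\Big\{w^{-4\alpha-3}\int_{-w}^wr^2+d^4\Big\}.$$

By Young's inequality and (S.7), $\int r^2\le\|D^0\|_{4/3}^4$. This is at most $C\Delta^{4\alpha+3}$ for $\alpha<1/4$, and at most $C\Delta^4w^{4\alpha-1}$ for $\alpha>1/4$.

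For $\alpha=1/4$, we have $D^0(x)\le C\Delta(|x|+\Delta)^{-3/4}$. Thus $r(t)\le C\Delta^2\max(|t|,\Delta)^{-1/2}$, and $\int_{-w}^wr^2\le C\Delta^4\log(ew/\Delta)$. In all three cases $I_n\le C\Psi(d)/n$.

**Case $\alpha=-1/2$.** We may assume that $L=d^{-1/4}$ is large. Put $u=L^3\Delta$, so that $n\sqrt u=L^{-1/2}$. Take $\theta$ uniform on $[0,u]$, and denote the training observations by $x_1,\dots,x_{2n}$. Telescoping in (S.2) gives
$$|P^1-P^2|\le\Upsilon:=\frac12\sum_{i=1}^{2n}E_\theta\Big\{|D_\theta(x_i)D_\theta(z)|\prod_{l\ne i}g_{il\theta}(x_l)\Big\},$$
where each $g_{il\theta}$ is $f_\theta$ or $f_{\theta+\Delta}$. Define
$$q(x)=1\{|x|>4u\}\inf_{0\le t\le2u}f_t(x),\qquad D^0=|D|1_{[-L\Delta,L\Delta]},$$
$$k(x,z)=\frac1u\int_{L^2\Delta}^uD^0(x-\theta)D^0(z-\theta)\,d\theta,\qquad\Upsilon_0=\frac12\sum_ik(x_i,z)\prod_{l\ne i}q(x_l).$$
Then $\Upsilon_0\le\Upsilon$. From (A2), the derivative bound and (S.7),
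$$\int q\ge1-C\sqrt u,\qquad\|D\|_1\le C\sqrt\Delta,\qquad\|D\|_1-\|D^0\|_1\le C\sqrt{\Delta/L}.$$
Comparing $\int\Upsilon=n\|D\|_1^2$ with $\int\Upsilon_0=n(1-L^{-1})\|D^0\|_1^2(\int q)^{2n-1}$, we obtain $\int(\Upsilon-\Upsilon_0)\le Cn\Delta L^{-1/2}$.

Consider separately the sets where $\Upsilon\le2\Upsilon_0$ and $\Upsilon>2\Upsilon_0$. On the second, use $|P^1-P^2|\le P^1+P^2$. This gives
$$\Lambda(P^1,P^2)\le4\int\frac{\Upsilon_0^2}{P^1+P^2}+2\int(\Upsilon-\Upsilon_0).$$
The terms of $\Upsilon_0$ have disjoint supports, because the $i$th requires $|x_i|\le2u$ and $|x_l|>4u$ for $l\ne i$.

Suppose $k(x_i,z)>0$. Then $x_i$ and $z$ lie within $L\Delta$ of some $\theta_0\in[L^2\Delta,u]$. For $\theta=\theta_0-t$ with $2L\Delta\le t\le L^2\Delta$, we have $f_\theta(x_i)f_\theta(z)\ge c/t$. By (S.2),
$$P^1+P^2\ge\frac{c\log L}{u}\prod_{l\ne i}q(x_l).$$
Young's inequality gives $\iint k^2\le\|D^0\|_{4/3}^4/u\le C\Delta/u$. Hence
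$$I_n\le Cn\Delta\{1/\log L+L^{-1/2}\}\le CJ_n^\alpha.\qquad\square$$

### S6. Proofs of the upper bounds in Theorems 2 and 3

Assume (A2) and (A4) in Steps 1–3. Put $\epsilon=x_0/4$ and take $\Delta_0\le\epsilon/2$. Let $m$ be the largest power of two with $2m+1\le n$ and $\Delta\le\epsilon m^{-1/\kappa}/2$.

Either $m\asymp n$, or both $J_m^\alpha$ and $J_n^\alpha$ have order $\Delta^\kappa$. In both cases $J_m^\alpha\asymp J_n^\alpha$. Write
$$w=m^{-1/\kappa},\qquad d=\Delta/w,\qquad\rho=mw^{2\alpha+1}.$$
By (S.8), $m\Lambda(F_1,F_2)\le C$ in every component.

**Step 1: localization.** We show that $P(|\hat\mu-\mu|\le Cw)\ge c$.

For an edge, use the minimum. The error $U=\hat\mu-\mu\ge0$ satisfies $P(U>t)\le\exp(-cmt^\kappa)$ for $t\le x_0$, which proves the claim.

Otherwise use the histogram mode with $s\in[w,2w)$. For bounded $m$, the claim holds because all observations lie within distance one of $\mu$ with probability at least $c$. Let $m$ be large. Write $N_k,q_k$ for the count and probability of the cell $k$ places from the one containing $\mu$. Call a cell *far* if its distance from $\mu$ exceeds $x_0$.

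For a pole, $mq_0\asymp1$, so $P(N_0\ge r)\ge c_r>0$ for each fixed $r$. Choose an integer $r$ with $r|\alpha|>1$ and $(r-1)(1/\kappa-1)>1$. Cells that are not far have $mq_k\le C|k|^\alpha$ for $|k|\ge2$, and far cells have $q_k\le Cs$. Thus
$$\sum_{|k|\ge k_0}P(N_k\ge r)\le\sum_{|k|\ge k_0}(mq_k)^r\le Ck_0^{1+r\alpha}+m(Cms)^{r-1}.$$
This is below $c_r/2$ for large $k_0$ and $m$.

For a cusp, $q_0\asymp s$ and $q_0-q_k\ge cs\min(|k|s,x_0)^\alpha$ for $|k|\ge k_0$, once $k_0$ and $m$ are large. The multinomial Chernoff bound is
$$P(N_k\ge N_0)\le\exp\{-m(\sqrt{q_0}-\sqrt{q_k})^2\}.$$
For cells that are not far, this is at most $\exp(-c|k|^{2\alpha})$. Far cells have probability at most $(1-c)q_0$, and can be merged into at most $C/s$ groups obeying the same bound. They contribute at most $(C/s)e^{-cms}\to0$. The total is below $1/2$ for large $k_0$ and $m$, and the claim follows.

Choose $b\asymp w$ so that, on the event in the claim, the window contains $[\mu-w,\mu+w]$.

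**Step 2: one cell width.** Let $\Delta\le\sigma\le\epsilon w$. For the kernel $B_\sigma$,
$$S=\sum_{\text{cells}}F_-(\text{cell})^2\ge0,\qquad W=\sum_{\text{cells}}F_+(\text{cell})^2.$$
Suppose $\delta=|\mu-\nu|\in[\eta\Delta,\Delta]$ and localization succeeds. Move the origin to $\min(\mu,\nu)$, and let $y\in(2\sigma,3\sigma]$ be a cell boundary.

For an edge, the three cells to the left of $y$ have total $F_-$-mass $\pm\int_{y-\delta}^yf$. For a pole or cusp, $f-f_\delta$ has constant sign and modulus at least $c\delta\sigma^{\alpha-1}$ on $[y,y+\sigma)$. Either way, some cell has $|F_-|$ at least $c\delta\sigma^\alpha$. Hence, in these components,
$$ES\ge c\Delta^2\sigma^{2\alpha}.\tag{S.9}$$

Put $\Xi=\{1+\min(U,x_0)/w\}^\alpha$ for an edge with $\alpha>0$, and $\Xi=1$ otherwise. The tail bound for $U$ shows that $E(\Xi^2e^{C\Xi})$ is bounded uniformly in $m$, for each $C$.

If $\alpha\ge0$, both densities are at most $C\rho\,\Xi$ in the window. If $\alpha<0$, the cell that is $k$th closest to a law's singularity has mass at most $C\sigma(k\sigma)^\alpha$ under that law, for $k\le2b/\sigma$. In every component, whether or not localization succeeds, we conclude that $F_+(\text{window})\le Cw\rho\,\Xi$ and $W\le C\bar W(\sigma)\Xi^2$, where
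$$\bar W(\sigma)=\begin{cases}w\sigma\rho^2,&\alpha>-1/2,\\ \sigma\log(ew/\sigma),&\alpha=-1/2,\\ \sigma^{2\alpha+2},&\alpha<-1/2.\end{cases}$$

**Step 3: choice of the kernel.** Let $\sigma_-$ and $\sigma_+$ be the smallest and largest powers of two in $[\Delta,\epsilon w]$.

If $\alpha\ne1/4$, take $K=\tau B_\sigma$, with $\sigma=\sigma_-$ for $\alpha<1/4$ and $\sigma=\sigma_+$ for $\alpha>1/4$. Take $\tau\asymp\Delta^2\sigma^{2\alpha}/\bar W(\sigma)$. Substitution gives $\Delta^4\sigma^{4\alpha}/\bar W(\sigma)\asymp J_m^\alpha/m$. Therefore
$$ES\ge cJ_m^\alpha/m\quad\text{if }\delta\ge\eta\Delta,\qquad W\le C\,\Xi^2J_m^\alpha/m\quad\text{always}.\tag{S.10}$$

If $\alpha=1/4$, use (2.2) with $\sigma_1=\sigma_-$, $\sigma_2=\sigma_+$ and $\tau\asymp\Delta^{3/2}/(w\rho^2)$. There are $N\asymp\log(e/d)$ widths, and (S.9) gives $ES\ge c\tau N\Delta^{5/2}$. Since the partitions are nested and the weights are geometric, $K^2\le C\tau^2\sum_\sigma(\sigma_1/\sigma)B_\sigma$. Thus $W\le C\tau^2N\Delta w\rho^2\Xi^2$, and (S.10) holds again.

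In all cases $|K|\le C\tau\le Cw^{2\alpha}/\rho^2\le C$. Consequently
$$V\le Cm\,(w^{2\alpha}/\rho^2)^2\,w\rho\,\Xi=C(w^{2\alpha}/\rho^2)\,\Xi\le C\,\Xi .$$
Since $S\ge0$ in every component, Lemma 3 yields
$$\sum_j(1-M_j)\ge(c\lambda-C\lambda^2)\,pJ_m^\alpha\qquad\text{on }\Theta_\eta(\Delta).$$
Take $\lambda$ to be a small constant power of two. Lemma 2 with this score alone, and $\eta=1$, proves Theorem 2.

The kernel $\lambda K$ has the form (2.2), and its six parameters lie between $c\Delta^C$ and $C\Delta^{-C}$. Its weight therefore satisfies $\pi_k^{-1/2}\le C\{\log(1/\Delta)\}^6$. Lemma 2 proves Theorem 3 under (A4).

**Step 4: regular densities.** Let $m$ be the largest power of two with $2m+1\le n$ and $m\Delta^2\le1$. Then $m\Delta^4\asymp J$ and $m\Lambda(F_1,F_2)\le C$.

Use the histogram mode with $s=1$. The cell containing $\mu$ has probability at least $c$, while all cells beyond some fixed distance have total probability at most $c/2$. The Chernoff bound for large $m$, and the argument of Step 1 for bounded $m$, give $P(|\hat\mu-\mu|\le C)\ge c$.

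Since $f$ is continuous and not constant, there are a power of two $\sigma$ and two intervals of length $3\sigma$ such that $f$ on the first exceeds $f$ on the second by at least $c$. Take $\Delta_0\le\sigma$ and a large constant $b$. Move the origin to $\min(\mu,\nu)$. When localization succeeds, there are cell boundaries $y_1,y_2$ with $[y_l-\delta,y_l]$ inside the $l$th interval.

The $F_-$-mass between $y_1$ and $y_2$ has modulus $\int_{y_1-\delta}^{y_1}f-\int_{y_2-\delta}^{y_2}f\ge c\delta$, and it is spread over boundedly many cells. Take $K=\tau B_\sigma$ with $\tau\asymp\Delta^2$. Then $S\ge0$, $W\le C\Delta^4$ and $V\le C$ in every component, and $ES\ge c\Delta^4$ when $\delta\ge\eta\Delta$. Conclude as in Step 3. $\square$

### S7. Proof of Proposition 1

Give the shifts independent random signs. Under class 1, the summands are independent copies of $\xi(\pm\Delta)$, where
$$\xi(t)=\ell(Z-\tilde\nu-t)-\ell(Z-\tilde\mu)$$
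is computed with both locations equal to zero.

We have $E\xi(0)=0$. The function $E\xi(t)$ has a Lipschitz derivative, because either $\ell''$ is bounded, or $\ell$ is the check loss and $Z-\tilde\nu$ has a bounded density. Averaging over the sign, each summand has mean $O(\Delta^2)$.

The moment assumption gives $\xi(t)\to\xi(0)$ in $L^2$ as $t\to0$. The variable $\xi(0)$ is nondegenerate: $\tilde\mu$ and $\tilde\nu$ are independent and have densities by equivariance, and the level sets of $\ell$ are finite.

Since $\sqrt p\,\Delta^2\to0$, the Lindeberg theorem shows that the sum divided by $\sqrt p$ converges to a centered nondegenerate normal law. The same holds under class 2. Both error probabilities, averaged over the signs, tend to $1/2$, and the maximal risk is at least their sum. $\square$
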